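\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\perm}{perm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{remk}{Remark}

\begin{document}
\title{A Quasi-Polynomial Converse to the Permanent Bound for Punctured Quasi-Cyclic LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Work by Smarandache and Vontobel and by Butler and Siegel bounds the minimum distance of a quasi-cyclic (QC) low-density parity-check code by a sum of permanents taken from its protomatrix. The bound is used to select protographs, but it has been known to be attainable only for special ones. In this paper, we prove a converse for arbitrary protomatrices. We consider QC expansions whose dimension is preserved by puncturing, and we let $\bar B$ be the Butler--Siegel bound after any square block of punctured columns has been deleted together with its checks. When such expansions exist and $\bar B$ is finite, almost all expansions of large prime circulant size have a minimum distance $d$ with $d\le\bar B\le d^{O(\log^2 d)}$. The implied constant is absolute: it does not depend on the size, the degrees, or the puncturing pattern of the protograph. For unpunctured protographs with $r$ information subblocks we also prove $\bar B\le d^{2r-1}$, whatever the number of checks. Whether $d=\bar B$ is always attainable remains open.
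\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ost} standardized low-density parity-check (LDPC) codes \cite{Gal} are obtained by expanding a small protograph \cite{Tho} with circulant matrices. The resulting quasi-cyclic (QC) structure simplifies hardware but costs minimum distance. Unrestricted expansions of a well-designed protograph have distance linear in the block length \cite{Div}, whereas the QC expansions of a fixed protograph of positive design rate have bounded distance.

MacKay and Davey \cite{MD} proved the bound $(J+1)!$ for all-ones protomatrices with $J$ rows. Smarandache and Vontobel \cite{SV} replaced it by a sum of permanents that applies to any protomatrix. Butler and Siegel \cite{BS} incorporated puncturing, tightened the bound by removing rows, and evaluated it for the AR4JA codes. Their searches suggested that it is close to the truth for the rate-$1/2$ codes. Permanent bounds have since served as a design criterion for two-step expansions \cite{MSC} and for Raptor-like codes \cite{RDW}.

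This use presumes a converse: a protograph with a large bound should have a QC expansion with a large distance. The presumption is not obviously correct. The bound counts the terms of certain determinants, and a combination of many determinants could, through cancellation, be far lighter than each of them. We know of two general families for which this has been ruled out. Kasai \cite{Kas} recently showed that $(J+1)!$ is attained for all-ones protomatrices, using a theorem of Draisma, Kahle, and Wiersig \cite{DKW} on polynomials in determinantal ideals. That theorem relies on an action of the general linear group, which is lost when the protomatrix has an arbitrary pattern of zeros. For column weight two, exactness amounts to the description of the abelian girth of a graph given by Friedman, Izsak, and Silberman \cite{FIS}.

In this paper, we prove a converse with no restriction on the entries of the protomatrix. As in \cite{BS}, puncturing is required to preserve the dimension of the code. One further reduction of the protomatrix turns out to be necessary, and we denote the resulting bound by $\bar B$. It equals the bound of \cite{BS} for unpunctured codes and for AR4JA. If $\bar B$ is finite, the best minimum distance $d$ of a QC expansion satisfies
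\begin{equation}
\label{eq:main}
2^{(2\log_2\bar B)^{1/3}-1}\le d\le\bar B .
\end{equation}
Thus any codeword that is light in every QC expansion is explained, up to a quasi-polynomial, by a small sum of permanents. For unpunctured protographs with $r$ information subblocks, a second argument gives $d\ge\bar B^{1/(2r-1)}$. Neither result involves the number of checks. Both concern large circulant sizes, and neither settles whether the bound is always exact.

The paper proceeds as follows. Section~\ref{s2} fixes notation, and Section~\ref{s3} reviews the permanent bound and introduces the reduction. Section~\ref{s4} turns light codewords into sparse multivariate polynomials. Section~\ref{s5}, the main part, shows that such a polynomial forces a small permanent. Section~\ref{s6} proves the polynomial converse. Section~\ref{s7} collects the consequences for QC codes, and Section~\ref{s8} concludes.

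\section{Protographs and Polynomial Representation}
\label{s2}
A $J\times L$ protomatrix $\matr A$ describes a bipartite graph $G$ in which $a_{j,k}$ edges join check $j$ to variable node $k$. Let $E$ be the edge set, let $j(e)$ and $k(e)$ be the ends of an edge $e$, and let $E_k$ be the set of edges at $k$. For a set $\set U$ of variable nodes, $\Nb(\set U)$ is the set of adjacent checks and $\matr A_{\set U}$ is the corresponding set of columns.

We call $\set U$ \emph{square} if $|\Nb(\set U)|=|\set U|$. In that case $\perm(\set U)$ denotes the permanent of the submatrix with rows $\Nb(\set U)$ and columns $\set U$. It counts the perfect matchings between these two sets. We call $\set Z$ \emph{free} if $|\Nb(\set U)|>|\set U|$ for every nonempty $\set U\subseteq\set Z$.

Give each edge its own indeterminate $x_e$, and let $\Lambda=\F[x_e^{\pm1}:e\in E]$. The field $\F$ is $\F_2$, except that Lemma~\ref{lem:free} and Sections~\ref{s5a}--\ref{s5c} hold over any field. The \emph{generic parity-check matrix} $\matr X$ has as its $(j,k)$ entry the sum of the $x_e$ over the edges joining $j$ and $k$. Distinct matchings give distinct monomials. Hence the number of terms in a minor of $\matr X$ is the corresponding permanent of $\matr A$. The weight $\wt(\cdot)$ of a polynomial, or of a vector of polynomials, is its total number of terms.

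A \emph{QC expansion} by a factor $N$ assigns a shift $s_e\in\Z/N\Z$ to each edge, with distinct shifts on parallel edges. Its parity-check matrix $\matr H(x)$ over $\F_2[x]/\langle x^N-1\rangle$ is obtained from $\matr X$ by setting $x_e=x^{s_e}$. The expansion is \emph{$K$-generic} if
\[
\langle s,v\rangle\not\equiv0\pmod N
\quad\text{for all } v\in\Z^E,\ 0<\|v\|_\infty\le K.
\]
For instance, the shifts $1,K+1,(K+1)^2,\dots$ are $K$-generic whenever $N\ge(K+1)^{|E|}$.

The \emph{degree} of a monomial $x^v$ is the vector that lists, for each node of $G$, the sum of $v_e$ over the incident edges. A polynomial is \emph{homogeneous} if all its terms have the same degree. An exponent vector of degree zero is a \emph{circulation}. A vector of polynomials $(c_k)$ indexed by variable nodes is homogeneous if $\deg x^v+\varepsilon_k$ takes a single value over all $k$ and all terms $x^v$ of $c_k$. Here $\varepsilon_k$ is a unit vector.

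Finally, let
\[
\ell_k\triangleq\sum_{e\in E_k}x_e ,
\]
and let $I(G)\subseteq\Lambda$ be the ideal generated by all the $\ell_k$. These are linear forms in disjoint sets of indeterminates. Therefore $I(G)$ is prime if every variable node has degree at least two.

\begin{lem}
\label{lem:free}
Let $\set Z$ be free. There is a row vector $y$ with $y\matr X_{\set Z}=0$ whose entries are nonzero polynomials in the indeterminates of the edges at $\set Z$. The ideal generated by $\{\ell_k:k\in\set Z\}$ contains no nonzero homogeneous polynomial.
\end{lem}
\begin{IEEEproof}
We may assume $\set Z\ne\emptyset$. For each check $j$, Hall's theorem gives a matching of $\set Z$ that avoids $j$. So $\matr X_{\set Z}$ has full column rank even without row $j$, and some left null vector has a nonzero $j$th entry. The field of rational functions is infinite, so some left null vector has no zero entry. Clearing denominators gives $y$.

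The substitution $x_e\mapsto y_{j(e)}x_e$ sends $\ell_k$ to zero for $k\in\set Z$. It multiplies each homogeneous polynomial by a nonzero rational function. This proves the second claim.
\end{IEEEproof}

\section{The Permanent Bound for Punctured QC Codes}
\label{s3}
Let $\set P$ be the set of punctured variable nodes and $\set T$ the set of transmitted ones. Distances count transmitted bits only. We call an expansion \emph{admissible} if puncturing preserves its dimension, that is, if $\matr H_{\set P}(x)$ is injective. Applying $\matr H_{\set P}(x)$ to vectors whose subblocks are all-zero or all-one shows that admissible expansions can exist only if
\begin{equation}
\label{eq:rank}
\matr A_{\set P}\text{ has full column rank modulo }2 .
\end{equation}
We assume \eqref{eq:rank} in all statements about codes. It is also sufficient, by Lemma~\ref{lem:random} below. Define
\begin{equation}
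\label{eq:B}
B(\matr A,\set P)\triangleq
\underset{\set S:\,|\Nb(\set S)|=|\set S|-1}{\operatorname{min}^*}\
\sum_{i\in\set S\setminus\set P}\perm\bigl(\matr A_{\Nb(\set S),\,\set S\setminus i}\bigr).
\end{equation}
Here $\min^*$ is the least positive value, or $+\infty$ if there is none, and an empty permanent equals $1$.

\begin{thm}[Theorem 12 of \cite{BS}]
\label{thm:BS}
Every admissible QC expansion has minimum distance at most $B(\matr A,\set P)$.
\end{thm}

\begin{exmp}
Consider, for odd $a$,
\[
\matr A_1=\begin{bmatrix}1&1&0\\0&0&a\end{bmatrix},\qquad
\matr A_2=\begin{bmatrix}a&1&1\\0&1&1\end{bmatrix}.
\]
For $\matr A_1$, unpunctured, the bound without row removal is $2a$, while \eqref{eq:B} gives $2$. So no converse is possible without the row removal of \cite{BS}.

For $\matr A_2$ with its first column punctured, \eqref{eq:B} gives $2a$. In an admissible expansion, however, the circulant of weight $a$ is invertible. The first row then places no constraint on the transmitted bits, and the distance is $2$. So \eqref{eq:B} needs one more correction.
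\end{exmp}

By \eqref{eq:rank}, $|\Nb(\set U)|\ge|\set U|$ for every $\set U\subseteq\set P$. Since $|\Nb(\cdot)|$ is submodular, a union of square subsets of $\set P$ is square. Let $\set U_0$ be the largest one, possibly empty. Deleting the columns $\set U_0$ and the rows $\Nb(\set U_0)$ gives the \emph{reduced pair} $(\bar{\matr A},\bar{\set P})$. We set
\[
\bar B\triangleq B(\bar{\matr A},\bar{\set P}).
\]

\begin{lem}
\label{lem:reduce}
The set $\bar{\set P}$ is free in $\bar{\matr A}$. An admissible expansion of $(\matr A,\set P)$ restricts to an admissible expansion of the reduced pair with the same transmitted code. Its minimum distance is therefore at most $\bar B$.
\end{lem}
\begin{IEEEproof}
A nonempty set violating freeness could be added to $\set U_0$. The columns $\set U_0$ of $\matr H(x)$ vanish outside the rows $\Nb(\set U_0)$. On those rows they form an injective square matrix over a finite ring, which is therefore bijective. Hence every solution of the remaining checks extends uniquely to a solution of all the checks. This gives the second claim, and Theorem~\ref{thm:BS} gives the third.
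\end{IEEEproof}

\section{From Codewords to Sparse Polynomials}
\label{s4}
In this section $\set P$ is free and $\matr A$ has no zero column. Fix a nonzero maximal minor $\delta$ of $\matr X_{\set P}$, with $\delta=1$ if $\set P=\emptyset$. It is homogeneous.

The next two lemmas follow the approach of \cite{Kas} for all-ones matrices. The additional difficulty is that the punctured subblocks of a light codeword may be dense.

\begin{lem}
\label{lem:lift}
For every $W$ there is a $K$ with the following property. Suppose that a $K$-generic expansion has a codeword of transmitted weight $w$, where $0<w\le W$. Then there are a nonzero homogeneous $c\in\Lambda^{\set T}$ with $\wt(c)\le w$ and a vector $c'\in\Lambda^{\set P}$ such that
\begin{equation}
\label{eq:lift}
\delta\,\matr X_{\set T}\,c=\matr X_{\set P}\,c'.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let the rows of a polynomial matrix $\matr Y$ form a basis of the left null space of $\matr X_{\set P}$ over the rational functions. Put $\matr M=\matr Y\matr X_{\set T}$. Choose $\Delta\ge1$ so that all exponents in $\matr M$ lie in $[0,\Delta]$, and let $K=2W\Delta$.

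Since $\matr Y\matr X_{\set P}=0$, the specialization of $\matr M$ annihilates the transmitted part of the codeword. Consider a one at position $t$ of subblock $k$. For each term $x^\omega$ of the $(i,k)$ entry of $\matr M$, it contributes $x^{t+\langle s,\omega\rangle}$ to row $i$. Join two ones if they contribute the same monomial to the same row. The contributions of a single connected component cancel among themselves, so we keep only one component.

Let $t_0$ be the position of one of its ones. Moving along a spanning tree, we can assign to each one $(k,t)$ a vector $v_{k,t}\in\Z^E$ with
\[
t\equiv t_0+\langle s,v_{k,t}\rangle,\qquad \|v_{k,t}\|_\infty\le(w-1)\Delta .
\]
Let $c_k=\sum_t x^{v_{k,t}}$. Distinct positions in a subblock give distinct monomials, so $0<\wt(c)\le w$. By $K$-genericity, two contributions agree modulo $x^N-1$ exactly when their vectors $v_{k,t}+\omega$ agree. Hence $\matr Mc=0$.

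It follows that $\matr X_{\set T}c$ is a rational combination of the columns of $\matr X_{\set P}$, and Cramer's rule gives \eqref{eq:lift}. That equation splits into homogeneous parts, so we may replace $c$ by one of its nonzero homogeneous components.
\end{IEEEproof}

Let $G^+$ be the protograph with one new check, joined by a single edge to each transmitted node $k$. Write $t_k$ for the indeterminate of that edge.

\begin{lem}
\label{lem:plus}
For $c$ as in Lemma~\ref{lem:lift}, the polynomial $f=\sum_{k\in\set T}t_kc_k$ is a homogeneous element of $I(G^+)$ with $\wt(c)$ terms.
\end{lem}
\begin{IEEEproof}
Only membership needs proof. Modulo $I(G^+)$, the sum of column $k$ of $\matr X$ is $t_k$ for $k\in\set T$ and $0$ for $k\in\set P$. Adding the rows of \eqref{eq:lift} therefore gives $\delta f\in I(G^+)$. The ideal is prime, so it suffices to show that $\delta\notin I(G^+)$.

Take $y$ from Lemma~\ref{lem:free} with $\set Z=\set P$. For $k\in\set T$, the entry $(y\matr X)_k$ is nonzero, because $y$ does not involve the indeterminates of column $k$. The substitution $x_e\mapsto y_{j(e)}x_e$, $t_k\mapsto(y\matr X)_k$ sends $I(G^+)$ to zero and $\delta$ to a nonzero multiple of itself.
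\end{IEEEproof}

\section{A Converse for Arbitrary Protographs}
\label{s5}
Define the increasing function
\[
\Phi(n)\triangleq n^{2+q(q+1)/2},\qquad q=\lfloor\log_2 n\rfloor .
\]
We will show that a homogeneous $f\in I(G)$ with $n$ terms forces a square set of permanent at most $\Phi(n)$.

The idea is to look for a linear functional that vanishes on $I(G)$ and on all terms of $f$ but one. No such functional exists. We nevertheless construct one from any suitable free set $\set Z$, unless $\set Z$ can be enlarged cheaply so that $|\Nb(\set Z)|-|\set Z|$ drops. After at most $q$ enlargements a square set appears.

\subsection{A Functional for One Variable Node}
\label{s5a}
\begin{lem}
\label{lem:local}
Let $a,b$ be distinct edges at a variable node $k$. There is a linear functional $D_{a,b}$ on $\F[x_e^{\pm1}:e\in E_k]$ that vanishes on all multiples of $\ell_k$ and has $D_{a,b}(1)=1$. If $\sum_e z_e=0$ and $D_{a,b}(x^z)\ne0$, then
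\begin{enumerate}
\item $z_e\le0$ for all $e\notin\{a,b\}$, and
\item $z_b>0$ implies $z_a<0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $\sigma=\sum_{e\ne a,b}x_e$. Substitute $x_b=1$ and $x_a=-(1+\sigma)$, expand negative powers of $1+\sigma$ as power series, and take the constant term. The substitution is a ring homomorphism that sends $\ell_k$ to zero.

Up to sign, $D_{a,b}(x^z)$ is the coefficient of $\prod_{e\ne a,b}x_e^{-z_e}$ in $(1+\sigma)^{z_a}$. This gives 1). That monomial has total degree $z_a+z_b$. If $z_a\ge0$, then $(1+\sigma)^{z_a}$ has degree at most $z_a$, so $z_b\le0$. This gives 2).
\end{IEEEproof}

\subsection{Enlarging a Free Set}
\label{s5b}
Suppose that every variable node has degree at least two. Given a set $\set Z$ of variable nodes and an integer $n$, we label checks as follows.

First give every $j\in\Nb(\set Z)$ the label $\nu(j)=1$. Then look for a variable node with exactly one edge to an unlabeled check, such that the labels at the ends of its other edges sum to at most $n$. Give that check this sum as its label. The node is called a \emph{pivot}, its edge to the newly labeled check is its \emph{top edge}, and its other edges are \emph{lower edges}. Repeat as long as possible.

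All labels lie between $1$ and $n$. Variable nodes that are neither in $\set Z$ nor pivots are called \emph{outer}. An outer node $k$ is \emph{closing} if all its edges end at labeled checks and $\sum_{e\in E_k}\nu(j(e))<2n$.

\begin{lem}
\label{lem:closing}
Let $f\in I(G)$ have $n$ terms whose exponents are circulations, one of them the zero vector. Let $\set Z$ be a free set such that every nonzero exponent of $f$ is nonzero on some edge at $\set Z$. Then the labeling has a closing node.
\end{lem}
\begin{IEEEproof}
Suppose that it has none.

\emph{Step 1: Random pairs.}
Independently at each variable node outside $\set Z$, we select two distinct edges $a,b$. At a pivot, $a$ is the top edge, and the lower edge $b$ is selected with probability $\nu(j(b))/\nu(j(a))$. At an outer node we arrange that
\begin{equation}
\label{eq:marg}
\Pr\{e\text{ is selected}\}\le\nu(j(e))/n
\end{equation}
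for every edge $e$ that ends at a labeled check. Let $m$ be the sum of $\nu(j(e))$ over these edges. There are three cases.
\begin{itemize}
\item If at least two edges end at unlabeled checks, select two of them.
\item If exactly one does, then $m>n$, since the node is not a pivot. Select that edge, and select one other edge $e$ with probability $\nu(j(e))/m$.
\item If none does, then $m\ge2n$, since the node is not closing. Divide $[0,2)$ into half-open intervals of lengths $2\nu(j(e))/m\le1$. Select the edges whose intervals contain $\theta$ and $\theta+1$, with $\theta$ uniform in $[0,1)$.
\end{itemize}

\emph{Step 2: The functional.}
Consider the Laurent ring in the indeterminates of the edges at $\set Z$. By Lemma~\ref{lem:free}, its monomials with circulation exponents are linearly independent modulo $\{\ell_k:k\in\set Z\}$. So there is a functional $D_{\set Z}$ that vanishes on the ideal of these forms, has $D_{\set Z}(1)=1$, and vanishes on $x^z$ for every nonzero circulation $z$.

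Let $D$ be the tensor product of $D_{\set Z}$ and the functionals $D_{a,b}$ of all the other variable nodes. Then $D(1)=1$, and $D$ vanishes on $I(G)$. In particular, $D(f)=0$ for every outcome.

\emph{Step 3: The other terms.}
Fix a nonzero exponent $z$ of $f$. We claim that
\begin{equation}
\label{eq:survive}
\Pr\{D(x^z)\ne0\}\le1/n .
\end{equation}
We may assume the following two properties, which do not depend on the random choices. If either fails, then $D(x^z)=0$ always.
\begin{enumerate}
\item[(a)] The restriction of $z$ to the edges at $\set Z$, which is nonzero, is not a circulation.
\item[(b)] If $z$ is positive on a lower edge of a pivot, it is negative on the top edge of that pivot.
\end{enumerate}
The restriction in (a) sums to zero at every variable node. Its sums at the checks therefore add to zero, and one of them, at $j_0\in\Nb(\set Z)$ say, is negative. Since $z$ is a circulation, it is positive on some edge $e_0$ from $j_0$ to a node $k_0\notin\set Z$. This is not a top edge, as top edges end outside $\Nb(\set Z)$.

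If $k_0$ is a pivot, then $z$ is negative on its top edge by (b). Let $j_1\notin\Nb(\set Z)$ be the end of that edge. Then $z$ is positive on another edge $e_1$ from $j_1$ to a node $k_1\notin\set Z$. Again $e_1$ is not a top edge, because $j_1$ has only one. If $k_1$ is a pivot, it was created after $k_0$. Continuing, we obtain distinct pivots $k_0,\dots,k_{h-1}$ and an outer node $k_h$, with $z_{e_i}>0$ for $0\le i\le h$.

This path depends only on $z$. By Lemma~\ref{lem:local}, $D(x^z)\ne0$ requires every $e_i$ to be selected. By independence and \eqref{eq:marg}, the probability of this is at most
\[
\frac{\nu(j_0)}{\nu(j_1)}\cdots\frac{\nu(j_{h-1})}{\nu(j_h)}\cdot\frac{\nu(j_h)}{n}=\frac1n ,
\]
which proves \eqref{eq:survive}.

There are only $n-1$ nonzero exponents. For some outcome, then, $D$ vanishes on all of them, and $D(f)$ equals the nonzero constant term of $f$. This contradicts Step 2.
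\end{IEEEproof}

\subsection{Sparse Polynomials Force Small Permanents}
\label{s5c}
\begin{thm}
\label{thm:core}
Let $G$ have no isolated variable node, and let $f\in I(G)$ be homogeneous with $n\ge1$ terms. Then there is a nonempty square set $\set U$ with $1\le\perm(\set U)\le\Phi(n)$.
\end{thm}
\begin{IEEEproof}
A variable node of degree one forms a square set of permanent $1$. So assume that all their degrees are at least two. Then $I(G)$ is a proper ideal, and $n\ge2$.

\emph{Step 1: Isolating a term.}
We use the standard halving argument for witness sets (see \cite{KLRS}). While more than one exponent of $f$ remains, pick an edge on which the remaining exponents are not all equal, and keep those that take its least frequent value. At most half are kept each time.

We end with an exponent $\alpha$ and a set $Q$ of edges, $1\le|Q|\le q$, such that every other exponent differs from $\alpha$ on $Q$. After dividing $f$ by $x^\alpha$, all exponents are circulations, and only the zero exponent vanishes on $Q$.

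\emph{Step 2: Subdividing $Q$.}
Replace each $e\in Q$ by a path of three edges $e,e',e''$. The path runs from $k(e)$ through a new check $j_e$ and a new variable node $\kappa_e$ to the original check of $e$. In $f$, substitute $-x_ex_{e''}/x_{e'}$ for $x_e$. The two agree modulo $x_{e'}+x_{e''}$, so the new polynomial lies in the ideal of the new graph. It has $n$ terms, and its exponents are again circulations.

Put $\set Z_0=\{\kappa_e:e\in Q\}$. Every nonzero exponent is nonzero on an edge at $\set Z_0$, and $|\Nb(\set Z_0)|-|\set Z_0|\le q$.

\emph{Step 3: Enlargement.}
As long as $\set Z_{i-1}$ is free, run the labeling from $\set Z_{i-1}$, with labels $\nu_i$. Lemma~\ref{lem:closing} provides a closing node $k_i$. Form $\set Z_i$ by adding $k_i$ and all pivots of this round to $\set Z_{i-1}$.

Each pivot brings one new check, and $k_i$ brings none. So $|\Nb(\set Z_i)|-|\set Z_i|$ drops by one in each round, and we reach a set $\set Z_p$ that is not free with $p\le q$.

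Let $\set U\subseteq\set Z_p$ be a minimal nonempty set with $|\Nb(\set U)|\le|\set U|$. By minimality and Hall's theorem, $\set U$ is square and has a perfect matching.

\emph{Step 4: Counting paths.}
Every check of $\Nb(\set Z_p)\setminus\Nb(\set Z_0)$ is the end of the top edge of exactly one pivot, which we call its pivot. A \emph{descent} moves repeatedly from a check to its pivot and along a lower edge, until it reaches $\Nb(\set Z_0)$. Let $\pi(j)$ be the number of descents from $j$, so that $\pi=1$ on $\Nb(\set Z_0)$.

The numbers $\pi$ obey the same recursion as the labels. By induction on $i$,
\[
\pi(j)\le\nu_i(j)\,n^{i-1}\le n^i\qquad\text{for } j\in\Nb(\set Z_i).
\]
Hence there are fewer than $2n^i$ ways to choose an edge at $k_i$ followed by a descent. For each $\kappa_e$ there are two.

\emph{Step 5: Counting matchings.}
Let $M$ be a perfect matching of $\set U$. From each node of $\set U$ that is not a pivot, follow its edge in $M$ to a check. If that check has a pivot in $\set U$, then $M$ must match this pivot by a lower edge. Follow that edge and continue; otherwise stop. We call the result a \emph{trail}.

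The trails determine $M$, because every pivot in $\set U$ that is on no trail is matched by its top edge. To see this, take the most recently created counterexample. The check at the end of its top edge belongs to $\Nb(\set U)$. It is therefore matched either to a non-pivot or, by a lower edge, to a more recent pivot. In both cases a trail reaches that check and continues through our pivot, a contradiction.

The stopping rule depends only on $\set U$, so no possible trail is a proper initial segment of another. Distinct trails from a node thus extend to distinct choices counted in Step 4. Since $4^q\le n^2$,
\[
\perm(\set U)\le2^{|Q|}\prod_{i=1}^{p}2n^i\le4^q\,n^{q(q+1)/2}\le\Phi(n).
\]

\emph{Step 6: Undoing the subdivision.}
Every check of $\Nb(\set U)$ meets at least two edges at $\set U$. For $|\set U|=1$ this follows from the degree assumption. For $|\set U|>1$, the only neighbor of an offending check could be removed, against minimality.

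Applied to $j_e$, this shows that $\kappa_e\in\set U$ if and only if $k(e)\in\set U$. So the original nodes in $\set U$ form a nonempty square set of $G$. On each subdivided path at $\set U$, a perfect matching uses either both $e$ and $e''$ or only $e'$. These cases correspond to using or not using the original edge, so the permanent is unchanged.
\end{IEEEproof}

\begin{remk}
Adding all rows of $\matr X$ shows that its $J\times J$ minors lie in $I(G)$. If the ideal of these minors contains a nonzero polynomial with $n$ terms, Theorem~\ref{thm:core} applies to one of its homogeneous components. In this approximate sense, it extends the maximal-minor case of \cite[Thm.~3.1]{DKW} to arbitrary patterns of zeros.
\end{remk}

\section{A Tighter Converse for Few Information Subblocks}
\label{s6}
Let $r$ be the dimension of the null space of $\matr X$ over the rational functions. It equals $L$ minus the size of a largest matching in $G$. In the usual case, where some matching covers all checks, $r=L-J$ is the design number of information subblocks.

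We now show that the derivatives of one light codeword generate all codewords on its support. Differentiating a sparse identity is a familiar device from the study of vanishing sums in function fields \cite{BM}.

\begin{lem}
\label{lem:basis}
Let $\matr A$ have no zero column. Let $c\ne0$ be a homogeneous vector with $\matr Xc=0$ and $\wt(c)=n$, and let $\set S=\{k:c_k\ne0\}$. Then the null space of $\matr X_{\set S}$ over the rational functions is spanned by $c$ and by vectors in $\Lambda^{\set S}$ of weight at most $n^2$.
\end{lem}
\begin{IEEEproof}
Note that $n\ge2$. The operator $\theta_e=x_e\,\partial/\partial x_e$ does not increase weights. For an edge $e$ at $\set S$, put
\[
u_e=\frac{\theta_ec}{x_e\,c_{k(e)}} .
\]
Applying $\theta_e$ to $\matr Xc=0$ gives $\matr Xu_e=\varepsilon_{j(e)}$ in characteristic two.

By homogeneity, for each $k\in\set S$ there is an integer $m_k$ such that, in the indeterminates of $E_k$, the terms of $c_k$ have degree $m_k-1$ and all other terms of $c$ have degree $m_k$. Euler's identity gives
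\[
\sum_{e\in E_k}\theta_ec=m_kc+c_k\varepsilon_k .
\]
So $c$ and the $u_e$ span all vectors supported on $\set S$.

A combination $\lambda c+\sum_e\lambda_eu_e$ is a null vector exactly when the $\lambda_e$ sum to zero at each check. The null space is therefore spanned by $c$ and the vectors $u_e+u_{e'}$ with $j(e)=j(e')$. Write $k=k(e)$ and $k'=k(e')$. If $k\ne k'$, such a vector is proportional to
\[
x_{e'}c_{k'}\,\theta_ec+x_ec_k\,\theta_{e'}c ,
\]
of weight at most $(\wt(c_k)+\wt(c_{k'}))\,n\le n^2$. If $k=k'$, it is proportional to $x_{e'}\theta_ec+x_e\theta_{e'}c$, of weight at most $2n\le n^2$.
\end{IEEEproof}

\begin{thm}
\label{thm:poly}
Under the assumptions of Lemma~\ref{lem:basis}, $B(\matr A,\emptyset)\le n^{2r-1}$.
\end{thm}
\begin{IEEEproof}
Let the null space of $\matr X_{\set S}$ have dimension $\rho\le r$. By Lemma~\ref{lem:basis}, it has a basis consisting of $c$ and $\rho-1$ vectors of weight at most $n^2$. Write these as the rows of a matrix, and fix a set $\set R$ of $\rho-1$ independent columns. Let $g_i$ be the minor on the columns $\set R\cup\{i\}$, with $g_i=0$ for $i\in\set R$.

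Then $g$ is a nonzero null vector. Each product in the expansion of these minors takes one entry from each row, and the columns it uses determine $i$. So
\begin{equation}
\label{eq:g}
\wt(g)\le n\,(n^2)^{\rho-1}\le n^{2r-1}.
\end{equation}
Up to scaling, $g$ is the only null vector on $\set S$ that vanishes on $\set R$. Its support $\set C$ is thus a minimal dependent set of columns of $\matr X$. By Hall's theorem, $|\Nb(\set C)|=|\set C|-1$, and all the minors $p_i=\det\matr X_{\Nb(\set C),\,\set C\setminus i}$ are nonzero.

Cramer's rule gives $g_i=hp_i$ for $i\in\set C$, with $h$ rational. The $p_i$ have no common factor, since $p_i$ does not involve the indeterminates of column $i$. Hence $h\in\Lambda$.

It remains to show $\wt(hp_i)\ge\wt(p_i)$, which is the usual Newton polytope argument. The exponents of $p_i$ are zero-one vectors. Each of them, $v$ say, is therefore the unique maximizer of some linear form $\omega_v$. We may take $\omega_v$ to have a unique maximizer $u_v$ among the exponents of $h$ as well. Then $u_v+v$ is an exponent of $hp_i$. These exponents are distinct, because $\omega_v(u_v+v)>\omega_v(u_{v'}+v')$ for $v'\ne v$.

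Thus $B(\matr A,\emptyset)\le\sum_{i\in\set C}\wt(p_i)\le\wt(g)$, and \eqref{eq:g} completes the proof.
\end{IEEEproof}

\section{Minimum Distance of Generic QC Expansions}
\label{s7}
\begin{lem}
\label{lem:random}
Assume \eqref{eq:rank} and fix $K\ge1$. As $N\to\infty$ through the primes, independent uniform shifts give an admissible, $K$-generic expansion with probability tending to one.
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{thm}
\label{thm:main}
Let $(\matr A,\set P)$ satisfy \eqref{eq:rank}, and let $\bar B$ be finite. There is a $K$ such that the minimum distance $d$ of every admissible, $K$-generic QC expansion satisfies
\begin{equation}
\label{eq:final}
d\le\bar B\le d^{\,2+q(q+1)/2},\qquad q=\lfloor\log_2d\rfloor .
\end{equation}
If $\set P=\emptyset$, then also $\bar B\le d^{\,2r-1}$. These conclusions hold for random shifts with probability tending to one as $N\to\infty$ through the primes.
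\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:reduce}, $d\le\bar B$, and we may pass to the reduced pair, so that $\set P$ is free. If there is a zero column, then $d=\bar B=1$. Otherwise take $K$ from Lemma~\ref{lem:lift} with $W=\bar B$, and apply that lemma to a codeword of weight $d$.

Lemma~\ref{lem:plus} and Theorem~\ref{thm:core} give a nonempty square set $\set U$ of $G^+$ whose permanent is positive and at most $\Phi(d)$. Since $\set P$ is free, $\set U$ contains a transmitted node. Its neighbors thus consist of the new check and $|\set U|-1$ checks of $G$. Expanding the permanent along the new row gives exactly the sum in \eqref{eq:B} for $\set S=\set U$. This proves \eqref{eq:final}.

If $\set P=\emptyset$, then \eqref{eq:lift} reads $\matr Xc=0$, and Theorem~\ref{thm:poly} applies. The last statement is Lemma~\ref{lem:random}.
\end{IEEEproof}

With $\lambda=\log_2d$, \eqref{eq:final} gives
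\[
2\log_2\bar B\le\lambda^3+\lambda^2+4\lambda\le(\lambda+1)^3,
\]
which proves \eqref{eq:main}. Now take any sequence of protographs that satisfy the hypotheses of Theorem~\ref{thm:main}, such as larger and larger first-step expansions of a fixed protograph. Their best QC distances are bounded if and only if $\bar B$ is bounded. They are at most quasi-polynomial in the number $L$ of columns if and only if $\bar B$ is. They grow at least as fast as $2^{L^\epsilon}$ for some $\epsilon>0$ if and only if $\bar B$ does.

\begin{exmp}
The punctured column of each AR4JA protomatrix is $(2,3,1)^T$. After any first-step expansion, its entry $1$ becomes a permutation matrix, so \eqref{eq:rank} holds. Every punctured node also meets other checks, so $\set P$ is free. Hence $\bar B$ is the bound evaluated in \cite{BS}, and Theorem~\ref{thm:main} applies to all two-step AR4JA constructions. The guarantee concerns growth rates, however. For the standardized rate-$1/2$ protomatrix, where the bound is $66$, \eqref{eq:final} gives only $d\ge4$.
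\end{exmp}

\section{Conclusion}
\label{s8}
We have shown that, once square blocks of punctured columns are deleted, the permanent bound determines the best minimum distance of the admissible QC expansions of any protograph up to a quasi-polynomial. Both this deletion and the row removal of \cite{BS} are necessary for a converse. For unpunctured protographs with a fixed number of information subblocks, the relation is polynomial.

We have not proved that the bound is always attained, and we know of no protograph for which it is not. A polynomial relation with an absolute exponent also remains open.

\appendix[Proof of Lemma~\ref{lem:random}]
Let $N>K$ be an odd prime. Each of the fewer than $(2K+1)^{|E|}$ relevant vectors $v$ has $\langle s,v\rangle\equiv0$ with probability $1/N$. So the shifts are $K$-generic, and in particular distinct, with probability $1-O(1/N)$.

Since $x^N-1$ has no repeated roots, $\matr H_{\set P}(x)$ is injective if and only if $\matr H_{\set P}(\zeta)$ has full column rank for every $N$th root of unity $\zeta$ over $\F_2$. For $\zeta=1$ this is \eqref{eq:rank}. The same condition shows that $\matr X_{\set P}$ has a nonzero maximal minor, of degree $|\set P|$.

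For a fixed $\zeta\ne1$, the values $\zeta^{s_e}$ are independent and uniform on a set of size $N$. By the Schwartz--Zippel lemma \cite{Sch}, the minor vanishes there with probability at most $|\set P|/N$. This event is the same for $\zeta$ and $\zeta^2$. Each orbit of squaring has at least $\log_2N$ elements, so there are at most $N/\log_2N$ distinct events. The expansion therefore fails to be admissible with probability at most $|\set P|/\log_2N$. \hfill$\blacksquare$

\end{document}
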